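\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Err}{Err}

\title{Diagonal Decompression: A Sharp Sampling Threshold for\\ Ill-Conditioned Matrices with Diffuse Partial Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-determinant of a large positive definite matrix is often needed when only a random principal submatrix can be formed. Free decompression extrapolates from such a submatrix, but it requires asymptotic freeness, and ill-conditioning has been one of its main obstacles. Let $P$ be the inverse of the $n\times n$ matrix, rescaled to have unit diagonal. We show that a convex program over diagonal shifts of the submatrix recovers the log-determinant under two conditions: the off-diagonal entries of $P$ are small in a fourth-moment sense, and the sampled fraction exceeds $p_*=1-1/\|P\circ P\|$ by a fixed margin. The matrix is otherwise arbitrary and deterministic, and its condition number $\kappa$ enters the error only through $\log\kappa$. For $\kappa\ge n^3$, both conditions are sharp in the minimax sense. Below the threshold, or without the fourth-moment condition, every estimator has worst-case error of order $n\log\kappa$. If the conditions persist under ridge shifts, with a polynomially small fourth moment, then the eigenvalues are recovered with mean error $O(1/\log n)$ on the logarithmic scale, for $\kappa$ up to $\exp(n^c)$. The proof rests on an exact, random version of the characteristics of free decompression, along which the resolvent of every positive definite matrix is a martingale.
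\end{abstract}

\section{Introduction}

Gaussian likelihoods and many measures of model quality depend on the log-determinant or the inverse trace of a positive definite matrix. Both quantities are sensitive to the smallest eigenvalues. For large kernel matrices, these eigenvalues lie many orders of magnitude below the largest, and even one matrix-vector product may be too expensive. \citet{fd} call such matrices \emph{impalpable}, and ask what a random principal submatrix reveals about them. Their method, \emph{free decompression}, reverses the free compression of \citet{nica} by transporting the Stieltjes transform along the characteristics of a partial differential equation.

Two difficulties have remained. The first is that sampling coordinates does not in general produce freeness. This was pointed out in two sequels, which extend the method to algebraic Stieltjes transforms \citep{afd} and give a different flow for sample covariance models \citep{dd}. Each flow is tied to its own class of matrices. The second difficulty is conditioning. \citet{fd} name highly ill-conditioned matrices, and the lack of a method on the logarithmic scale, as a limitation of their approach.

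Other techniques do not fill this gap. Moment methods \citep{kong,khetan} estimate polynomial statistics, which carry little information about very small eigenvalues \citep{sao}. Guarantees for uniform Nystr\"om sampling ask for a sample that exceeds a leverage-based dimension by a logarithmic factor \citep{bach}. The extrapolation scheme of \citet{flodance} assumes a scaling law.

We address both difficulties by giving each coordinate its own spectral parameter. The resulting method, which we call \textbf{diagonal decompression}, is a single convex program. In summary, we:
\begin{enumerate}[leftmargin=*,label=(\Roman*)]
\item prove that it recovers the log-determinant, and most sampled diagonal entries of the inverse, for any positive definite matrix with diffuse partial correlations, at any fixed sampling fraction above an explicit threshold $p_*$, with error logarithmic in the condition number (Theorem~\ref{thm:main});
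\item prove that, when condition numbers of $n^3$ or more are allowed, no estimator can lower this threshold or dispense with diffuseness in the worst case (Theorem~\ref{thm:sharp}); and
\item recover the whole spectrum on the logarithmic scale, when the two conditions hold for all ridge shifts and the logarithm of the condition number is not too large (Theorem~\ref{thm:spectrum}).
\end{enumerate}

Section~\ref{sec:difficulty} defines the two conditions and gives examples. Section~\ref{sec:method} presents the method and its relation to earlier ideas. Section~\ref{sec:sharp} treats lower bounds, Section~\ref{sec:spectrum} treats the spectrum, and Section~\ref{sec:conclusion} concludes. Notation is collected in Appendix~\ref{app:notation}, and all proofs are in Appendices~\ref{app:stability}--\ref{app:examples}.

\section{Ill-Conditioned Impalpable Matrices}\label{sec:difficulty}

Let $A\in\R^{n\times n}$ be symmetric positive definite. We observe the principal submatrix $A_S$, where $S$ is a uniformly random set of $n_s$ indices. We write $p=n_s/n$ and $q=1-p$.

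\subsection{Two Measures of Difficulty}

Let $G=A^{-1}$ and $P_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$. If $A$ is a covariance matrix, then $-P_{ij}$ is the partial correlation of coordinates $i\ne j$ given all the others. With $\circ$ denoting the entrywise product, define
\[
p_*(A)=1-\frac{1}{\|P\circ P\|},\qquad \Delta(A)=\frac1n\sum_{i\ne j}P_{ij}^4 .
\]
We call $p_*(A)\in[0,1)$ the \emph{critical fraction}. We say that the partial correlations are \emph{diffuse} when $\Delta(A)$ is small. Thus $p_*$ measures the total dependence of a coordinate on the others, and $\Delta$ measures how much of it comes from a few of them. Both vanish for diagonal matrices and are unchanged by rescaling the coordinates.

\subsection{Examples}

\paragraph{Rotated Matrices.} In the standard setting of free decompression, the critical fraction depends only on the spectrum.

\begin{proposition}\label{prop:haar}
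Let $A$ have deterministic eigenvalues and Haar-distributed eigenvectors, with $\|G\|\le b\,\tr(G)/n$ for a fixed $b$. Put $\pi=1-(\tr G)^2/(n\tr G^2)$. With probability tending to one, $\|P\|\le 2b$ and every row sum of $P\circ P$ is $(1-\pi)^{-1}+o(1)$, so that $p_*(A)=\pi+o(1)$. On the same event,
\[
\sup_{\lambda\ge0}p_*(A+\lambda I)\le\pi+o(1),\qquad \sup_{\lambda\ge0}\Delta(A+\lambda I)=O\Big(\frac{\log n}{n}\Big).
\]
All estimates are uniform over the eigenvalues.
\end{proposition}

For the power law $\lambda_j=j^{-\alpha}$, whose condition number is $n^\alpha$, this gives $p_*\to(\alpha/(1+\alpha))^2$. The critical fraction is $1/4$ when $\alpha=1$.

\paragraph{Gram Matrices.} For regularized kernel matrices, no invariance is needed. Given $K\succeq0$ and $\lambda>0$, let $H=K(K+\lambda I)^{-1}$. Its diagonal entries are the ridge leverage scores.

\begin{proposition}\label{prop:gram}
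\emph{(a)} For every $K\succeq0$,
\[
p_*(K+\lambda I)\le\max_i(H^2)_{ii}\le\max_iH_{ii},\qquad
\Delta(K+\lambda I)\le\frac{n^{-1}\sum_{i\ne j}H_{ij}^4}{(1-\max_iH_{ii})^4}.
\]
\emph{(b)} Let $K=K_0+K_1$, where $K_0\succeq0$ has rank at most $r$, and $K_1$ is the Gram matrix of i.i.d.\ vectors $\phi_i$ in a separable Hilbert space, with $\E\|\phi_1\|^4<\infty$. Put $\omega=n\lambda^{-4}\E\langle\phi_1,\phi_2\rangle^4$. Fix $p_0<1$, and let $\mathcal A$ be the event that $\max_i(H^2)_{ii}\le p_0$. On $\mathcal A$ we have $p_*(K+\lambda'I)\le p_0$ for all $\lambda'\ge\lambda$, and
\[
\E\Big[1_{\mathcal A}\sup_{\lambda'\ge\lambda}\Delta(K+\lambda'I)\Big]\le C(p_0)\Big(\frac rn+\omega^{4/5}\Big).
\]
\end{proposition}

The term $K_0$ may be arbitrarily large, so it can absorb the leading eigenvalues of a kernel. Part (b) also covers the generalized covariance matrices $d^{-1}\Sigma^{1/2}ZTZ^\top\Sigma^{1/2}$, where $Z\in\R^{n\times d}$ is standard Gaussian, $d\asymp n$, $T\succeq0$ is fixed with bounded norm, and $\Sigma$ is diagonal with bounded i.i.d.\ entries independent of $Z$. There $\omega=O(1/n)$ for fixed $\lambda$. \citet{dd} note that no single map on spectral distributions decompresses these matrices for every $T$. Our method uses the entries of $A_S$ as well as its eigenvalues.

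\section{Diagonal Decompression}\label{sec:method}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Diagonal decompression} of $A_S$ consists of two steps.
\begin{enumerate}[leftmargin=*]
\item Among diagonal matrices with $0\prec D\prec A_S$, find the maximizer $\hat D$ of
\[
\Phi(D)=\log\det(A_S-D)+\frac qp\,\log\det D .
\]
\item Estimate $\log\det A$, and $G_{ii}$ for $i\in S$, by
\[
\hat L(A)=\Phi(\hat D)-n(p\log p+q\log q),\qquad \hat G_{ii}=q/\hat D_{ii}.
\]
\end{enumerate}
\end{minipage}}
\end{center}

The function $\Phi$ is strictly concave and tends to $-\infty$ at the boundary of its bounded domain. Its unique maximizer satisfies
\begin{equation}\label{eq:stationary}
\hat D_{ii}\,\big[(A_S-\hat D)^{-1}\big]_{ii}=\frac{n}{n_s}-1,\qquad i\in S.
\end{equation}
If $D$ is restricted to multiples $z_0I$ of the identity, the corresponding condition is $z_0m_0(z_0)=n/n_s-1$, where $m_0$ is the Stieltjes transform of $A_S$. This is the characteristic equation of \citet{fd} at the target point $z=0$.

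\subsection{Recovery Above the Critical Fraction}

We measure the error of both estimates by
\[
\Err(A)=\E\bigg[\frac{|\hat L(A)-\log\det A|}{n}+\frac1{n_s}\sum_{i\in S}\min\Big\{1,\ \log^2\frac{\hat G_{ii}}{G_{ii}}\Big\}\bigg],
\]
where the expectation is over $S$ alone. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every $g>0$ there is a constant $C$ with the following property. Let $A$ be positive definite with condition number at most $\kappa$, and let $\eps\in(0,\frac12]$. If
\[
p_*(A)+g\le p\le1-g\qquad\text{and}\qquad \Delta(A)+\frac1n\le\eps^{10},
\]
then
\[
\Err(A)\le C\eps\log(\kappa/\eps).
\]
If, in addition, $\|P\|\le1/g$ and every row sum of $P\circ P$ is at most $1/(q+g)$, then the hypothesis on $\Delta$ can be weakened to $\Delta(A)+1/n\le\eps^2$.
\end{theorem}

For the rotated power law, the second statement gives error $O(n^{-1/2}\log^{3/2}n)$ at every fixed fraction above $(\alpha/(1+\alpha))^2$.

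The theorem also controls the inverse trace. If $A\succeq\lambda I$ for a known $\lambda>0$, then $p^{-1}\sum_{i\in S}\min\{\hat G_{ii},1/\lambda\}$ estimates $\tr A^{-1}$ with expected error at most $C(n/\lambda)\sqrt{\eps\log(\kappa/\eps)}$. This follows from Cauchy--Schwarz and the inequality $|x-y|\le\min\{1,|\log(x/y)|\}$ on $(0,1]$.

\subsection{Evolution of the Resolvent}

The characteristics of free decompression move one spectral parameter at speed $1/m$, where $m$ is the average diagonal entry of the resolvent. Removing the average makes the evolution exact.

Give each index an independent exponential clock of rate one, and let $S_t$ be the set of indices whose clocks have not rung by time $t$. Starting from $D_0=0$, define a diagonal matrix $D_t$ and a resolvent $X_t$ by
\begin{equation}\label{eq:flow}
X_t=\big[(A-D_t)_{S_t}\big]^{-1},\qquad \frac{d}{dt}(D_t)_{ii}=\frac1{(X_t)_{ii}}\quad(i\in S_t).
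\end{equation}
We pad $X_t$ with zeros to size $n\times n$.

\begin{proposition}\label{prop:martingale}
For every positive definite $A$, the matrix $(A-D_t)_{S_t}$ stays positive definite, and $X_t$ is a martingale. In particular, $\E X_t=A^{-1}$ for all $t\ge0$.
\end{proposition}

The shifts $D_t$ depend on unobserved entries, so \eqref{eq:flow} cannot be run on the sample. Its role is to certify upper and lower bounds on the maximum of $\Phi$.

\paragraph{Related Ideas.} Site-dependent spectral parameters go back to the coherent potential approximation \citep{soven} and its inhomogeneous variants, and underlie freeness over the diagonal \citep{au}. Random characteristics were used for Wigner matrices by \citet{soosten}. In the volume sampling of \citet{volume}, a rescaled inverse is a martingale under \emph{non-uniform} deletion of rows. In \eqref{eq:flow} the deletion is uniform, and the diagonal compensates for it.

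\citet{lejeune} show that sketching acts on a resolvent as a scalar change of the ridge. The closest work to our shifts is that of \citet{niu}, who remove the inversion bias of row sampling by coordinatewise weights. For $A=K+\lambda I$, the shifts $q/G_{ii}$ are the analogue of their weights for sampling without replacement. Their weights require exact or approximate leverage scores of the full matrix, and for uniform sampling their guarantee needs $p$ to exceed $\max_iH_{ii}$ by a logarithmic factor. Here the shifts are learned from the submatrix, down to the fraction $p_*$.

\subsection{Heuristic Motivation}

This subsection is informal, and the proofs do not depend on it. Deleting index $k$ multiplies $X_{ii}$ by one minus the current squared partial correlation of $i$ and $k$. When these correlations are diffuse, $X_{ii}$ is nearly deterministic while $i$ survives. Survival has probability $e^{-t}$, so the martingale property forces $X_{ii}\approx e^tG_{ii}$. At the time when $e^{-t}=p$, we get $D_{ii}\approx q/G_{ii}$ and $D_{ii}X_{ii}\approx q/p$. This is \eqref{eq:stationary}.

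The approximation lasts until the partial correlations build up. A row sum $\beta$ of their squares, including the diagonal, approximately obeys $\dot\beta=\beta(\beta-1)$. Started from $\|P\circ P\|$, the solution is $(1-p_*e^t)^{-1}$. It blows up when the surviving fraction reaches $p_*$.

\section{Sharpness of the Threshold}\label{sec:sharp}

Let $\mathcal M_n(p_0,\delta,\kappa)$ be the class of symmetric $n\times n$ matrices with spectrum in $[1,\kappa]$ such that
\[
p_*(A+\lambda I)\le p_0\quad\text{and}\quad\Delta(A+\lambda I)\le\delta\qquad\text{for all }\lambda\ge0.
\]
Without any data, the log-determinant is known to within $n\log\kappa$. The next theorem determines when a submatrix improves on this order.

\begin{theorem}\label{thm:sharp}
Fix distinct $p,p_0\in(0,1)$. Let $n_s/n\to p$, $\kappa_n\ge n^3$ and $\delta_n\ge n^{-1/2}$, and define
\[
\mathfrak r_n=\inf_{\tilde L}\ \sup_{A\in\mathcal M_n(p_0,\delta_n,\kappa_n)}\frac{\E|\tilde L(S,A_S)-\log\det A|}{n\log\kappa_n},
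\]
where the infimum is over all estimators. Then
\[
\mathfrak r_n\to0\qquad\text{if and only if}\qquad p>p_0\ \text{ and }\ \delta_n\to0,
\]
and in that case diagonal decompression has vanishing normalized risk. If $p<p_0$ or $\liminf\delta_n>0$, then $\liminf\mathfrak r_n>0$.
\end{theorem}

The theorem also holds if the two constraints are imposed only at $\lambda=0$, since Theorem~\ref{thm:main} uses nothing more. The obstruction is a large component whose rank exceeds the sample size and which hides the scale of the remaining eigenvalues. Without diffuseness, this obstruction can be reproduced at any sampling fraction by repeating coordinates.

Theorem~\ref{thm:sharp} concerns the worst case. For diagonal decompression itself, the threshold is also a barrier near individual matrices. The inequality $p<p_*(A)$ says that $u^\top(P\circ P)u>\|u\|^2/q$ for some nonnegative vector $u$. We assume that this holds with a margin of order $n$.

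\begin{proposition}\label{prop:instance}
Fix $b,c,g>0$. Consider a sequence of matrices $A$ with $n\to\infty$, $g\le p\le1-g$ and $\|P\|\le b$. Suppose that $u\in[0,1]^n$ satisfies $u^\top(P\circ P)u\ge\|u\|^2/q+cn$. Fix $0<h\le c/b^3$, and put $A'=A+h\diag(u_i/G_{ii})$. Then $\Err(A)+\Err(A')$ does not tend to zero.
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\section{Approximating the Spectrum on the Logarithmic Scale}\label{sec:spectrum}

Applying the method to $A_S+\lambda I$ estimates $\log\det(A+\lambda I)$. As a function of $\log\lambda$, this is a fixed smoothing of the distribution of the log-eigenvalues. Inverting the smoothing gives the same resolution at every scale.

Given $\eps$, put $\ell=\eps^{-1/5}$. Choose $1\le\hat\lambda_1\le\dots\le\hat\lambda_n\le e^\ell$ to minimize
\begin{equation}\label{eq:fit}
\int_{-\ell-1}^{2\ell+1}\Big|\sum_{i=1}^n\log(\hat\lambda_i+e^u)-\hat L(A+e^uI)\Big|\,du .
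\end{equation}

\begin{theorem}\label{thm:spectrum}
Let $g\le p\le1-g$ and $\eps\in(0,\frac12]$. Let $A\in\mathcal M_n(p-g,\delta,\kappa)$, where $\delta+1/n\le\eps^{10}$ and $\log\kappa\le\eps^{-1/5}$. Then the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $A$ satisfy
\[
\E\,\frac1n\sum_{i=1}^n\Big|\log\frac{\hat\lambda_i}{\lambda_i}\Big|\le\frac{C(g)}{\log(1/\eps)}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:spectrum}. If $\delta$ is polynomially small, the error is $O(1/\log n)$ for condition numbers up to $\exp(n^c)$, for some $c>0$. All but a vanishing fraction of the eigenvalues are then recovered to vanishing \emph{relative} error. In the impossible regimes of Theorem~\ref{thm:sharp}, the same loss has worst-case order $\log\kappa$, because it dominates the normalized error in the log-determinant.

\section{Conclusion}\label{sec:conclusion}

For positive definite matrices with diffuse partial correlations, decompression above the critical fraction needs neither a random matrix model nor a bounded condition number. One convex program recovers the log-determinant. Over ill-conditioned matrices, no estimator succeeds uniformly at a smaller fraction.

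\paragraph{Limitations.} The hypotheses involve the unobserved inverse. We give sufficient conditions for them, but no test based on the sample. Our constants depend on $g$, so the ratio $n/n_s$ is bounded, and the case $p=p_*$ is not treated. We do not claim that the exponent $10$ or the rate in Theorem~\ref{thm:spectrum} is optimal. Theorem~\ref{thm:sharp} does not exclude extrapolation below $p_*$ for well-conditioned matrices or within parametric families, such as the synthetic examples of \citet{fd}. We report no numerical experiments.

\appendix

\section{Nomenclature}\label{app:notation}

We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For an index set $U$, $M_U$ is a principal submatrix and $\Pi_U$ is the coordinate projection. The standard basis vectors are $e_k$. In Appendices~\ref{app:stability}, \ref{app:main} and~\ref{app:spectrum}, the constants $c,C>0$ depend only on $g$ and may change between lines.

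We use two standard facts repeatedly. By the Schur product theorem, $0\preceq M\preceq M'$ implies $0\preceq M\circ M\preceq M'\circ M'$. By the Schur test, a symmetric matrix $M$ with nonnegative entries has $\|M\|\le\theta$ if $Mw\le\theta w$ entrywise for some positive vector $w$.

\section{Stability Analysis}\label{app:stability}

\subsection{The Martingale}

We extend \eqref{eq:flow} by allowing indices to be \emph{frozen}, initially or at stopping times. A frozen index remains in the matrix forever, ignores its clock, and keeps its current shift. Indices that are neither frozen nor deleted are \emph{active}, and they form the set $V_t$. The set $S_t$ now consists of the active and frozen indices. Let $\sigma_k$ be the time at which clock $k$ rings, and put $N_k(t)=1_{\sigma_k\le t}$. Paths are right-continuous, and integrands are evaluated at left limits.

\begin{lemma}\label{lem:martingale}
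Proposition~\ref{prop:martingale} holds with freezing. Moreover,
\begin{align}
dX&=-\sum_{k\in V}\frac{Xe_ke_k^\top X}{X_{kk}}\,(dN_k-dt),\label{eq:sde}\\
\log\det(A-D_t)_{S_t}&=\log\det A-\int_0^t|V_s|\,ds+\sum_{k\notin S_t}\log X_{kk}(\sigma_k-).\label{eq:logdet}
\end{align}
\end{lemma}

\begin{proof}
Between deletions, $\dot X=X\dot DX=\sum_{k\in V}Xe_ke_k^\top X/X_{kk}$. By the Schur complement formula, deleting $k$ subtracts the $k$-th summand from $X$. This gives \eqref{eq:sde}.

Each summand lies between $0$ and $X$ in the semidefinite order, so $X_t\preceq e^{nt}X_0$. Hence the shifted matrix never becomes singular. The diagonal of $X$ increases between deletions, so the rates $1/X_{ii}$ stay finite. The process therefore exists for all time. Its integrands are bounded on finite intervals, so it is a martingale.

Finally, the log-determinant has derivative $-\tr(X\dot D)=-|V|$ between deletions, and deleting $k$ multiplies the determinant by $X_{kk}$.
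\end{proof}

\subsection{Propagation of Diffuseness}

Assume $g\le p\le1-g$, and set
\[
T_1=-\log\Big(p-\frac g4\Big),\qquad \beta(t)=\frac1{1-(p-g/2)e^t},\qquad \theta=\frac1{q+3g/4},\qquad \gamma=\frac{g^2}{12}.
\]
On $[0,T_1]$ we have $\dot\beta=\beta(\beta-1)$ and $1\le\beta\le4/g$. Put $b(t)=(1-\gamma)^2\beta(t)$. Since $\theta+g/4\le\beta(0)\le1/g$, we have $b(0)\ge\theta+\gamma$.

Fix weights $1\le w_i\le\bar w$ for $i\in V_0$, and let $W=\diag(w_i)$. In this subsection, \emph{all matrices and sums are restricted to the current active set}. By \eqref{eq:sde}, this block evolves without reference to the others. Define
\begin{gather*}
x_i=e^{-t}X_{ii},\qquad R_i=\sum_jw_jX_{ij}^2,\qquad r_i=e^{-2t}R_i,\\
Y=\sum_{i\ne j}X_{ij}^4,\qquad Z=W^{1/2}XW^{1/2}.
\end{gather*}
We freeze $i$ as soon as
\begin{equation}\label{eq:freeze}
|x_i-1|\ge\gamma\qquad\text{or}\qquad r_i\ge b(t)w_i .
\end{equation}
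At a deletion time, the deletion is processed first. Freezing one index does not change $x_j$ or increase $r_j$ for any other index. Thus every active index satisfies
\begin{equation}\label{eq:apriori}
c\le X_{ii}\le C,\qquad R_i\le\beta w_iX_{ii}^2\le Cw_i,\qquad\text{and hence}\qquad\|X\circ X\|\le C,
\end{equation}
where the last bound is the Schur test.

\begin{lemma}\label{lem:propagation}
Suppose that $|x_i(0)-1|\le\gamma/2$ and $R_i(0)\le\theta w_i$ for all $i\in V_0$. Let $\zeta_i$ be the supremum of $|x_i(t)-x_i(0)|$ over the times $t\le T_1$ at which $i$ is active. Let $F_1$ be the set of indices frozen by \eqref{eq:freeze} up to time $T_1$. Then
\[
\E\sum_{i\in V_0}\zeta_i^2\le CY_0,\qquad \E|F_1|\le C\Big(\bar w^2Y_0+\sqrt{Y_0\tr Z_0^4}\Big).
\]
\end{lemma}

\begin{proof}
Put $v_k=Xe_k/\sqrt{X_{kk}}$. By \eqref{eq:sde}, apart from freezing, a polynomial $f(X)$ has drift
\[
\mathcal Lf=\sum_k\big[f(X-v_kv_k^\top)-f(X)+\langle\nabla f(X),v_kv_k^\top\rangle\big].
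\]
A deleted row becomes zero, so removing it from our sums has no further effect. Freezing can only decrease $Y$. It also decreases $\tr Z^4$, by interlacing.

\emph{Step 1. The off-diagonal entries.} Fix $i\ne j$, and put $y=X_{ij}$ and $h=X_{ik}X_{kj}/X_{kk}$. The contribution of $k$ to the drift of $y^4$ is
\[
6y^2h^2-4yh^3+h^4\le8y^2h^2+3h^4 .
\]
If $k\in\{i,j\}$, then $h=y$ and the contribution is $3y^4$. Let $M$ be $X\circ X$ with its diagonal set to zero. Then $Y=\tr M^2$ and $\|M\|\le C$, so
\[
\mathcal LY\le6Y+C\tr M^3+C\sum_k\Big(\sum_iM_{ik}^2\Big)^2\le\big(6+C\|M\|+C\|M\|^2\big)Y.
\]
Gr\"onwall's inequality gives $\E Y_t\le CY_0$ on $[0,T_1]$.

\emph{Step 2. The fourth spectral moment.} Let $u=W^{1/2}v_k=Ze_k/\sqrt{Z_{kk}}$. The contribution of $k$ to the drift of $\tr Z^4$ is
\[
4\|u\|^2u^\top Z^2u+2(u^\top Zu)^2-4\|u\|^4u^\top Zu+\|u\|^8 .
\]
Since $uu^\top\preceq Z$, we have $\|u\|^4\le u^\top Zu$, so the last two terms have a nonpositive sum. By Cauchy--Schwarz and \eqref{eq:apriori}, the contribution is at most
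\[
6\|u\|^2u^\top Z^2u=\frac{6R_k}{w_kX_{kk}^2}(Z^4)_{kk}\le6\beta\,(Z^4)_{kk}.
\]
Hence $\E\tr Z_t^4\le C\tr Z_0^4$ on $[0,T_1]$.

\emph{Step 3. The diagonal.} While $i$ is active, the term $k=i$ in \eqref{eq:sde} contributes $X_{ii}\,dt$, which the factor $e^{-t}$ cancels. So $x_i(t)-x_i(0)$ agrees with the martingale
\[
\alpha_i(t)=-\int_0^t1_{i\in V}\sum_{k\ne i}e^{-s}\frac{X_{ik}^2}{X_{kk}}\,(dN_k-ds)
\]
while $i$ is active, and also at the instant it is frozen. Doob's inequality and Step 1 give
\[
\sum_{i\in V_0}\E\sup_{t\le T_1}\alpha_i(t)^2\le C\int_0^{T_1}\E Y_t\,dt\le CY_0 .
\]
This proves the first claim. It also bounds by $CY_0$ the expected number of indices frozen by the first rule in \eqref{eq:freeze}, since each has $\sup|\alpha_i|\ge\gamma/2$.

\emph{Step 4. The row sums.} Deleting $k\ne i$ changes $R_i$ by
\[
J_{ik}=-\frac{2X_{ik}(XWX)_{ik}}{X_{kk}}+\frac{X_{ik}^2R_k}{X_{kk}^2}.
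\]
Between deletions, $\dot R_i=2R_i+\sum_{k\ne i}2X_{ik}(XWX)_{ik}/X_{kk}$. Freezing other indices only decreases $R_i$. Therefore, while $i$ is active,
\[
dr_i\le e^{-2t}\sum_{k\ne i}\frac{X_{ik}^2R_k}{X_{kk}^2}\,dt+d\mu_i,\qquad
\mu_i(t)=\int_0^t1_{i\in V}\sum_{k\ne i}e^{-2s}J_{ik}\,(dN_k-ds).
\]
By \eqref{eq:apriori} and \eqref{eq:freeze}, the drift is at most
\[
\beta e^{-2t}\sum_{k\ne i}w_kX_{ik}^2=\beta\,(r_i-w_ix_i^2)\le(1-\gamma)^2\beta(\beta-1)w_i=\dot b\,w_i .
\]
Since $r_i(0)\le(b(0)-\gamma)w_i$ and $w_i\ge1$, the second rule in \eqref{eq:freeze} can apply only if $\mu_i$ reaches $\gamma$.

By Cauchy--Schwarz, $|(XWX)_{ik}|\le\sqrt{R_iR_k}\le C\sqrt{w_iw_k}$. Also $(XWX)_{ik}=(Z^2)_{ik}/\sqrt{w_iw_k}$. Multiplying these gives $(XWX)_{ik}^2\le C|(Z^2)_{ik}|$, and so
\[
\sum_{i\ne k}J_{ik}^2\le C\sum_{i\ne k}X_{ik}^2|(Z^2)_{ik}|+C\bar w^2Y\le C\sqrt{Y\tr Z^4}+C\bar w^2Y .
\]
By Steps 1 and 2, the expectation of the right side is at most $C\sqrt{Y_0\tr Z_0^4}+C\bar w^2Y_0$. Applying Doob's inequality to each $\mu_i$ and summing completes the proof.
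\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first run the flow briefly to obtain a feasible shift that is not too small on most indices. This lets us add a small ridge, which bounds $\tr Z_0^4$, and later remove it. A second run then supplies both bounds on $\max\Phi$. Write $a=q/p$ and $\Lambda=\log(\kappa/\eps)$. The hypothesis on $p_*$ says that $\|P\circ P\|\le1/(q+g)$, and it implies $p\ge g$.

\medskip\noindent\emph{Step 1. Reductions.} The value $\hat L$ is monotone in $A_S$, and equals $n\log s$ when $A_S=sI$. Thus both $\hat L$ and $\log\det A$ lie in $[n\log\lambda_{\min},n\log\lambda_{\max}]$. In particular $\Err(A)\le1+\log\kappa$, so we may assume that $\eps$ is smaller than a constant depending on $g$. In both parts of the theorem, $n^{-1/2}\le\eps$.

Let $B=P^{-1}$, so that $B_{ij}=\sqrt{G_{ii}G_{jj}}\,A_{ij}$ and $\kappa^{-1}I\preceq B\preceq\kappa I$. Replacing $A$ by $B$ multiplies $\hat D_{ii}$ by $G_{ii}$, and leaves the ratios $\hat G_{ii}/G_{ii}$ unchanged. It changes $\hat L-\log\det A$ by
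\[
\frac1p\sum_{i\in S}\log G_{ii}-\sum_{i=1}^n\log G_{ii}.
\]
The numbers $\log G_{ii}$ lie in an interval of length $\log\kappa$. This difference therefore has expected absolute value at most $n\log\kappa/\sqrt{n_s}\le C\eps n\Lambda$. It suffices to treat $B$, and from now on $\Phi$ and $\hat D$ refer to $B$.

\medskip\noindent\emph{Step 2. The preliminary run.} Start the clocks at time $-\eps$. Let $T$ be the time of the $(n-n_s)$-th ring, and realize the sample as $S=\{i:\sigma_i>T\}$. The variable $e^{-T-\eps}$ is the $(n_s+1)$-th smallest of $n$ independent uniform variables, so $\E|e^{-T}-p|\le C\eps$. Hence the event
\[
\mathcal E=\{|e^{-T}-p|\le g/4\}
\]
has probability at least $1-C\eps$. By the bound in Step 1, its complement contributes at most $C\eps\Lambda$ to the error. On $\mathcal E$ we have $c\le T\le T_1$.

Run \eqref{eq:flow} for $B$ on $[-\eps,0]$, without freezing. It produces the set $S^0=\{i:\sigma_i>0\}$ and a positive diagonal matrix $D^0\prec B_{S^0}$. Each $X_{ii}$ is a nonnegative martingale started at $1$, so it exceeds $1/\eps$ during this run with probability at most $\eps$. Therefore
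\[
U=\{i\in S^0:D^0_{ii}\ge\eps^2\}\qquad\text{satisfies}\qquad\E(n-|U|)\le2\eps n.
\]

\medskip\noindent\emph{Step 3. Initial data for the main run.} At time $0$, restart the flow from the full matrix $B+\eta\Pi_U$, with zero shifts and with every index outside a set $V_0\subseteq U$ frozen. Given the past, the clocks in $V_0$ are again independent exponentials. We choose $\eta\le\eps^3$, $V_0$ and the weights so that Lemma~\ref{lem:propagation} applies and
\begin{equation}\label{eq:initial}
|U\setminus V_0|+\bar w^2Y_0+\sqrt{Y_0\tr Z_0^4}\le C\eps n,\qquad Y_0\le C\eps^2n,\qquad\max_{i\in V_0}|x_i(0)-1|\le\eps .
\end{equation}
Under the additional hypotheses of the theorem, $\eta=0$, $V_0=U$ and $w_i=\bar w=1$ have these properties.

In general, take $\eta=\eps^{7/2}$ and $\bar w=\eps^{-1/2}$. The initial resolvent, restricted to $U$, is $X'=(P_U^{-1}+\eta I)^{-1}$. It satisfies $X'\preceq P_U$ and $\|X'\|\le1/\eta$. In particular, $\|X'\circ X'\|\le1/(q+g)<\theta$. By the Neumann series, the vector
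\[
w=(I-\theta^{-1}X'\circ X')^{-1}\mathbf 1
\]
satisfies $w_i\ge1$, $(X'\circ X')w\le\theta w$ and $\|w\|^2\le Cn$. The row sums $s_i=\sum_jP_{ij}^2$ also satisfy $\sum_is_i^2\le Cn$. Put
\[
V_0=\{i\in U:\ w_i\le\bar w,\ s_i\le\bar w\}.
\]
Then $|U\setminus V_0|\le C\eps n$ and $R_i(0)\le\theta w_i$. Moreover,
\[
\tr Z_0^4\le\|Z_0\|^2\tr Z_0^2\le(\bar w/\eta)^2\,w^\top(X'\circ X')w\le C\eps^{-8}n .
\]

To bound $Y_0$, let $E$ be the restriction of $P_U-X'$ to $V_0$. Since $0\preceq P_U-X'\preceq\eta P_U^2$, we have $E_{ii}\le\eta s_i\le\eps^3$. This gives the bound on $x_i(0)$, and also
\[
\sum_iE_{ii}^3\le\eta^3\bar w\sum_is_i^2\le C\eps^{10}n .
\]
Both $E\circ E\circ E$ and $P_{V_0}-E$ are positive semidefinite, so their inner product is nonnegative. With Young's inequality, this gives
\[
\sum_{i,j}E_{ij}^4\le\sum_{i,j}E_{ij}^3P_{ij}\le\sum_iE_{ii}^3+\frac34\sum_{i,j}E_{ij}^4+\frac14\,n\Delta(A).
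\]
Thus $\sum E_{ij}^4\le C\eps^{10}n$, and $Y_0\le8n\Delta(A)+8\sum E_{ij}^4\le C\eps^{10}n$. This proves \eqref{eq:initial}.

\medskip\noindent\emph{Step 4. The state at time $T$.} Work on $\mathcal E$. Let $F$ be the set of all indices frozen at time $T$, including those outside $V_0$, and let $S'=V_T$. Then $S'\subseteq S\subseteq S'\cup F$. Write
\[
\bar D=D_T-\eta\Pi_U,\qquad Q=(B-\bar D)_{S'\cup F}\succ0,\qquad X=Q^{-1},
\]
and collect the errors in
\[
\mathcal R=|F|+\sum_{i\in V_0}\zeta_i+n|e^{-T}-p|+\eps n+\eps\tr X .
\]
Optional stopping gives $\E[1_{\mathcal E}\tr X]\le\tr P=n$. Together with Lemma~\ref{lem:propagation}, \eqref{eq:initial} and Cauchy--Schwarz, this yields
\begin{equation}\label{eq:remainder}
\E[1_{\mathcal E}\mathcal R]\le C\eps n .
\end{equation}

For $i\in S'$, we have $X_{ii}=e^Tx_i(T)$ and $\bar D_{ii}=-\eta+\int_0^Te^{-t}x_i(t)^{-1}dt$. Both lie in $[c,C]$, and
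\begin{equation}\label{eq:close}
\sum_{i\in S'}\big(|X_{ii}-1/p|+|\bar D_{ii}-q|\big)\le C\mathcal R .
\end{equation}
Next apply \eqref{eq:logdet}. The initial log-determinant exceeds $\log\det B$ by $\log\det(I+\eta P_U)\in[0,\eta n]$. A deleted index $k$ contributes $-\sigma_k$ through the integral, and $\sigma_k+\log x_k(\sigma_k-)$ through the sum. Its net contribution is $O(\zeta_k+\eps)$. An index in $S'$ contributes $-T$, and a frozen index contributes $O(1)$. Hence $\log\det Q=\log\det B+n_s\log p+O(\mathcal R)$. With \eqref{eq:close} and $an_s=qn$, we obtain
\begin{equation}\label{eq:phi1}
\Phi_1:=\log\det Q+a\sum_{i\in S'}\log\bar D_{ii}=\log\det B+n(p\log p+q\log q)+O(\mathcal R).
\end{equation}

\medskip\noindent\emph{Step 5. A lower bound on the maximum.} Since $S\subseteq S^0$, we may define on $S$ the diagonal matrix
\[
\tilde D=(1-2\eps)\bar D+\eps D^0+\eps\kappa^{-1}I .
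\]
We have $\bar D\succeq-\eta\Pi_U$, while $\eps D^0_{ii}\ge\eps^3\ge\eta$ on $U$. So $\tilde D_{ii}\ge\eps/\kappa$ for every $i\in S$. On $S'$ we also have $\tilde D_{ii}\ge(1-2\eps)\bar D_{ii}$.

Both $D^0_S$ and $\kappa^{-1}I$ are dominated by $B_S$, so $B_S-\tilde D\succeq(1-2\eps)Q_S\succ0$. Thus $\tilde D$ is feasible. Since $Q_{ii}\le2\kappa$, Fischer's inequality gives $\log\det Q_S\ge\log\det Q-|F|\log(2\kappa)$. It follows that
\begin{equation}\label{eq:lower}
\Phi(\hat D)\ge\Phi(\tilde D)\ge\Phi_1-C\mathcal R\Lambda .
\end{equation}

\medskip\noindent\emph{Step 6. An upper bound on the maximum.} For $i\in S'$, let $\xi_i=[(Q_{S'})^{-1}]_{ii}$. The diagonal entries of $\hat D$ and of $B_S-\hat D$ are at most $\kappa$. We remove $S\setminus S'$ by Fischer's inequality, and then use the concavity of $\log\det$ at $Q_{S'}$:
\begin{equation}\label{eq:tangent}
\Phi(\hat D)\le\log\det Q_{S'}+\sum_{i\in S'}\big[\xi_i(\bar D_{ii}-\hat D_{ii})+a\log\hat D_{ii}\big]+C|F|\Lambda .
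\end{equation}
Jacobi's identity, Hadamard's inequality, and the bound $\log x\le\log(1/\eps)+\eps x$ give
\[
\log\det Q_{S'}=\log\det Q+\log\det X_F\le\log\det Q+|F|\Lambda+\eps\tr X .
\]

We next compare $\xi_i$ with $X_{ii}$. The matrix $E'=X_{S'}-(Q_{S'})^{-1}$ has rank at most $|F|$ and satisfies $0\preceq E'\preceq X_{S'}$. Let $d_i=E'_{ii}=X_{ii}-\xi_i$ and $\Theta=\diag(\sqrt{d_i})$. By \eqref{eq:apriori},
\[
\|d\|^2=\tr(\Theta E'\Theta)\le\sqrt{|F|}\,\|\Theta X_{S'}\Theta\|_F=\sqrt{|F|\;d^\top(X_{S'}\circ X_{S'})d}\le C\sqrt{|F|}\,\|d\| .
\]
So $\|d\|^2\le C|F|$. The set $S''=\{i\in S':d_i\le X_{ii}/2\}$ therefore omits at most $C|F|$ elements of $S$. For $i\in S'\setminus S''$, the bracket in \eqref{eq:tangent} is at most $a\log\bar D_{ii}+C\Lambda$.

For $i\in S''$, we have $c\le\xi_i\le C$. With $\psi(x)=x-1-\log x\ge0$, the bracket equals
\[
a\log\bar D_{ii}+a\,\psi(\xi_i\bar D_{ii}/a)-a\,\psi(\xi_i\hat D_{ii}/a).
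\]
On compact subsets of $(0,\infty)$, both $\psi(x)$ and $\log^2x$ are $O((x-1)^2)$. By \eqref{eq:close} and the bound on $\|d\|$,
\begin{equation}\label{eq:xi}
\sum_{i\in S''}\big[\psi(\xi_i\bar D_{ii}/a)+\log^2(p\xi_i)\big]\le C\mathcal R .
\end{equation}
Substituting into \eqref{eq:tangent} gives
\begin{equation}\label{eq:upper}
\Phi(\hat D)\le\Phi_1+C\mathcal R\Lambda-a\sum_{i\in S''}\psi(\xi_i\hat D_{ii}/a).
\end{equation}

\medskip\noindent\emph{Step 7. Conclusion.} By \eqref{eq:phi1}, \eqref{eq:lower} and \eqref{eq:upper},
\[
|\hat L(B)-\log\det B|+\sum_{i\in S''}\psi(\xi_i\hat D_{ii}/a)\le C\mathcal R\Lambda .
\]
For all $x>0$ we have $\psi(x)\ge c\min\{1,\log^2x\}$. Also $\hat D_{ii}/q=(\xi_i\hat D_{ii}/a)/(p\xi_i)$. With \eqref{eq:xi} and $|S\setminus S''|\le C|F|$, this gives
\[
\sum_{i\in S}\min\{1,\log^2(\hat D_{ii}/q)\}\le C\mathcal R\Lambda .
\]
Since $B^{-1}$ has unit diagonal, these are the two terms of $\Err(B)$. Taking expectations and using \eqref{eq:remainder} proves the theorem. \qed

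\section{Proofs of Theorem~\ref{thm:sharp} and Proposition~\ref{prop:instance}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $p>p_0$ and $\delta_n\to0$, apply Theorem~\ref{thm:main} with $\eps=(\delta_n+1/n)^{1/10}$. For the converse we construct two random matrices that the sample cannot reliably distinguish. Write $\kappa=\kappa_n$.

\emph{Step 1. The construction.} Fix an integer $k\ge1$ and a number $\rho$ with $1-(1-p)^k<\rho<1$. Split the indices into $N=\lfloor n/k\rfloor$ groups, all of size $k$ except for one of size in $[k,2k)$. Let the columns of $O\in\R^{n\times N}$ be the normalized indicators of the groups. Let $r=\lfloor\rho N\rfloor$ and $M=\Gamma\Gamma^\top$, where $\Gamma\in\R^{N\times r}$ is standard Gaussian. Define
\[
A_j=I+\frac{\kappa}{10N}\,O\Big(M+\frac jN I\Big)O^\top,\qquad j\in\{0,1\}.
\]
With probability tending to one, the $r$ nonzero eigenvalues of $M$ lie in $[cN,5N]$, by the standard bounds on Gaussian singular values. Then $A_j$ has spectrum in $[1,\kappa]$, and
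\[
\log\det A_j=r\log\kappa+(N-r)\log\Big(1+\frac{j\kappa}{10N^2}\Big)+O(n).
\]
Since $\kappa/N^2\ge\kappa^{1/3}$, the two log-determinants lie in deterministic intervals separated by $cn\log\kappa$, for large $n$.

\emph{Step 2. The observations.} Let $J$ be the set of groups that meet $S$. Then $|J|/N\to1-(1-p)^k$ in probability, so $|J|\le r-1$ with probability tending to one. Given such an $S$, the observation is a fixed function of $M_J+(j/N)I$. The density of $M_J$ on the positive definite cone is
\[
f(Y)\propto(\det Y)^{(r-|J|-1)/2}e^{-\tr Y/2}.
\]
The exponent of the determinant is nonnegative, so $f(Y-I/N)\le e^{1/2}f(Y)$. The two laws of $(S,A_S)$ are therefore within total variation distance $1-e^{-1/2}+o(1)<1/2$.

By the reduction from estimation to testing, every estimator errs by at least $cn\log\kappa$ with probability at least $1/5$ under one of the two laws. It remains to show that both matrices belong to the class with probability tending to one.

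\emph{Step 3. The case $p<p_0$.} Take $k=1$ and $p<\rho<p_0$. Then $A_j$ is orthogonally invariant, and its smallest eigenvalue has multiplicity $n-r$. So $\tr(G)/n\ge(1-\rho)\|G\|$. Since $\tr G^2\le\|G\|\tr G$, the quantity $\pi$ in Proposition~\ref{prop:haar} is at most $\rho$. That proposition, applied conditionally on the eigenvalues, gives membership.

\emph{Step 4. The case $\delta_n\ge\delta>0$ along a subsequence.} Take $k\ge2$ with $1/k\le p_0$ and $16k^{-3}\le\delta$. Apply Proposition~\ref{prop:gram}(a) with $K=A_j-I$ and ridge $1+\lambda$. Here $0\preceq H\preceq OO^\top$, so $|H_{il}|\le1/k$ and $\sum_lH_{il}^2\le H_{ii}\le1/k$. Thus $p_*(A_j+\lambda I)\le1/k$ and $\Delta(A_j+\lambda I)\le16k^{-3}$ for all $\lambda\ge0$. Hence $\mathfrak r_n$ is bounded away from zero along the subsequence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:instance}]
Suppose that both errors tend to zero. If $\hat D$ is the maximizer for $A$, then $\hat D+h\diag(u_i/G_{ii})$ is feasible for $A'$. Hence
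\[
\hat L(A')-\hat L(A)\ge\frac qp\sum_{i\in S}\log\Big(1+\frac{hu_i}{q}\,\frac{\hat G_{ii}}{G_{ii}}\Big).
\]
The terms are nonnegative, and $\hat G_{ii}/G_{ii}=1+o(1)$ for all but $o(n)$ indices, in probability. By the law of large numbers for the sample, the right side is at least
\[
q\sum_{i=1}^n\log(1+hu_i/q)-o_{\mathbb P}(n)\ge h\sum_iu_i-\frac{h^2}{2q}\|u\|^2-o_{\mathbb P}(n).
\]
On the other hand, the eigenvalues of $\diag(u)P$ lie in $[0,b]$, so
\[
\log\det A'-\log\det A=\log\det(I+h\diag(u)P)\le h\sum_iu_i-\frac{h^2}2u^\top(P\circ P)u+\frac{h^3b^3}3n .
\]
The two increments differ by at least $ch^2n/6-o_{\mathbb P}(n)$, which is a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:spectrum}}\label{app:spectrum}

Let $\nu$ and $\hat\nu$ be the empirical distributions of $\log\lambda_i$ and $\log\hat\lambda_i$. Both are supported on $[0,\ell]$, and the loss in the theorem is their Wasserstein distance $W_1$. Let $\mathcal I=[-\ell-1,2\ell+1]$, and define
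\[
\Psi(u)=\int\log(e^v+e^u)\,d(\hat\nu-\nu)(v),\qquad \varphi(s)=\int e^{isv}\,d(\hat\nu-\nu)(v).
\]
Theorem~\ref{thm:main} applies to each $A+e^uI$, with error at most $C\eps\log(\kappa/\eps)\le C\eps\ell$. The true eigenvalues are admissible in \eqref{eq:fit}, so the triangle inequality gives $\E\|\Psi\|_{L^1(\mathcal I)}\le C\eps\ell^2$.

The function $\Psi''$ is the convolution of $\hat\nu-\nu$ with the logistic density $e^u/(1+e^u)^2$, whose Fourier transform is $\pi s/\sinh(\pi s)$. The integral of $|\Psi''|$ outside $[-\ell,2\ell]$ is at most $Ce^{-\ell}\le C\eps$. Insert a smooth cutoff that equals one on $[-\ell,2\ell]$ and is supported in $\mathcal I$, and integrate by parts twice. This gives
\[
\frac{\pi s}{\sinh(\pi s)}\,|\varphi(s)|\le C(1+s^2)\|\Psi\|_{L^1(\mathcal I)}+C\eps,
\qquad\text{so}\qquad\E|\varphi(s)|\le Ce^{4|s|}\eps\ell^2 .
\]

Let $f$ be $1$-Lipschitz on $[0,\ell]$, with $f(0)=0$. Reflect it about $\ell$, and extend it by zero outside $[0,2\ell]$. The extension is $1$-Lipschitz, with $L^1$ norm at most $\ell^2$. Fix a probability density with finite first moment whose Fourier transform is supported in $[-1,1]$, and rescale it to have bandwidth $\Omega$. Convolution with this density changes $f$ by at most $C/\Omega$. Fourier inversion and Kantorovich duality then give
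\[
\E W_1(\hat\nu,\nu)\le\frac C\Omega+C\ell^2\int_{-\Omega}^{\Omega}\E|\varphi(s)|\,ds\le\frac C\Omega+Ce^{4\Omega}\eps^{1/5}.
\]
Taking $\Omega=\frac1{40}\log(1/\eps)$ completes the proof. \qed

\section{Proofs of Propositions~\ref{prop:haar} and~\ref{prop:gram}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:haar}]
A $1$-Lipschitz function on $SO(n)$, in the Frobenius metric, deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$ \citep[Chapter 5]{meckes}. Let $\Pi_k$ project onto the eigenvectors of the $k$ smallest eigenvalues of $A$. Its entries are $2$-Lipschitz functions of the eigenvector matrix. By a union bound, with probability tending to one, all entries of all the matrices $\Pi_k-(k/n)I$ are $O(\sqrt{\log n/n})$.

Both $G/\|G\|$ and $G^2/\|G\|^2$ are convex combinations of the $\Pi_k$. Hence, for $l=1,2$,
\[
(G^l)_{ij}=\frac{\tr G^l}{n}\,1_{i=j}+O\Big(\|G\|^l\sqrt{\log n/n}\Big).
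\]
It follows that $\|P\|\le2b$ for large $n$, that each row sum of $P\circ P$ is $n\tr G^2/(\tr G)^2+o(1)\le b+o(1)$, and that $P_{ij}^2=O(\log n/n)$ for $i\ne j$. These give the claims for $\lambda=0$.

The same event serves for every $G_\lambda=(A+\lambda I)^{-1}$. The ratio $\|G_\lambda\|/\tr G_\lambda$ is nonincreasing in $\lambda$. So is $\tr G_\lambda^2/(\tr G_\lambda)^2$, since its derivative has the sign of $(\tr G_\lambda^2)^2-\tr G_\lambda\tr G_\lambda^3\le0$. This proves the uniform bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gram}]
(a) The Schur test with the vector $(G_{jj})_j$ gives $\|P\circ P\|\le\max_i(G^2)_{ii}/G_{ii}^2$. Here $\lambda G=I-H$. With $h_i=H_{ii}$ and $u_i=(H^2)_{ii}\le h_i$, we obtain
\[
p_*\le\max_i\frac{u_i-h_i^2}{1-2h_i+u_i}\le\max_iu_i ,
\]
because $u_i(1-2h_i+u_i)-(u_i-h_i^2)=(u_i-h_i)^2$. The bound on $\Delta$ follows from $P_{ij}^2=H_{ij}^2/((1-h_i)(1-h_j))$.

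(b) The entries $(H^2)_{ii}$ decrease with the ridge, and $H_{ii}\le\sqrt{p_0}$ on $\mathcal A$. By (a), it remains to bound $n^{-1}\sum_{i\ne j}H_{ij}^4$ uniformly over $\lambda'\ge\lambda$.

Let $H'=K_1(K_1+\lambda'I)^{-1}$. At the same ridge, $H-H'$ has rank at most $r$ and norm at most one. The fourth powers of its entries therefore sum to at most $r$. So it suffices to bound $f(\lambda')=(n^{-1}\sum_{i\ne j}(H'_{ij})^4)^{1/4}$.

Fix $i\ne j$, and let $Q=(\lambda'I+\sum_{l\ne i,j}\phi_l\otimes\phi_l)^{-1}$. By the Schur complement formula, the $\{i,j\}$ block of $I-H'$ is the inverse of $I_2+(\langle\phi_k,Q\phi_l\rangle)_{k,l\in\{i,j\}}$. This matrix has determinant at least one, so $|H'_{ij}|\le|\langle\phi_i,Q\phi_j\rangle|$. With $\mu=\E\phi_1^{\otimes4}$, independence gives
\[
\E\big[\langle\phi_i,Q\phi_j\rangle^4\,\big|\,Q\big]=\langle\mu,Q^{\otimes4}\mu\rangle\le(\lambda')^{-4}\|\mu\|^2=(\lambda')^{-4}\,\E\langle\phi_1,\phi_2\rangle^4 .
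\]
Hence $\E f(\lambda')^4\le\omega(\lambda/\lambda')^4$.

Every $n\times n$ matrix satisfies $n^{-1}\sum_{i,j}M_{ij}^4\le\|M\|^4$. So $f\le1$, and $f$ is $1$-Lipschitz in $\log\lambda'$. The grid $\lambda e^{jh}$, $j\ge0$, then gives
\[
\E\sup_{\lambda'\ge\lambda}f(\lambda')^4\le8h^4+8\omega\sum_{j\ge0}e^{-4jh}.
\]
For $0<\omega\le1$, take $h=\omega^{1/5}$. For $\omega=0$, let $h\to0$, and for $\omega>1$, use $f\le1$.
\end{proof}

\end{document}
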